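# The Number of Replicas Needed for Analytic Continuation in the Discrete Random Energy Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many integer moments of the partition function, known exactly at one temperature, determine the free energy of the discrete random energy model with $2^N$ states and about $\alpha N$ energy levels, $\alpha>1$. The comparison is with all disordered systems having the same states and allowed energies, the energies being possibly correlated. Two replicas suffice above a certain temperature, which lies inside the paramagnetic phase. Below it, $e^{\kappa_*N+o(N)}$ replicas are necessary and sufficient, with $\kappa_*>0$ given explicitly. For exponentially fewer replicas we find the exact range of the free energy density, and of the growth rate of the moment of order $0<n<1$, that the data allow.

## 1. Introduction

The replica method (RM) infers the quenched average $\langle\log Z\rangle$ from the moments $\langle Z^n\rangle$ at $n=1,2,\ldots$. Whether these moments contain the answer is an old question [1]. For the Gaussian random energy model they grow too fast for the usual uniqueness theorems [2], and Tanaka [3] gave examples of moment sequences that do not determine $\langle\log Z\rangle$.

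The discrete random energy model (DREM) [4] is free of this ambiguity. Ogure and Kabashima [5] observed that its energies are bounded, so that Carlson's theorem makes the continuation in $n$ unique at every finite size $N$. Using an exact formula for the moments, related to that of Gardner and Derrida [6], they showed that analyticity is nevertheless lost at a point $n_c<1$ as $N\to\infty$ at low temperature. They later extended the formula from the grand canonical to the canonical model and studied its complex zeros [7]. Finite size corrections are treated in [8].

Carlson's theorem uses all the integer moments, as do the series for the free energy in [9, 10]. Sending $N\to\infty$ first amounts to using a number of replicas that is small compared with $N$. The question of this paper lies between these extremes: *how many replicas does a system of size $N$ need?* Continuation from finitely many integers has been studied for Rényi entropies [11], but we know of no earlier determination of this number for a disordered system.

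We answer the question on the exponential scale for DREM with $\alpha>1$. The data are the exact values of $\langle Z\rangle,\ldots,\langle Z^K\rangle$ at one inverse temperature $\beta$, the number of states, and the list of allowed energies. Independence of the energies is not part of the data. The required $K$ jumps from at most two to exponentially many at a point $\beta_2$ smaller than the freezing point $\beta_c$. When $K$ is exponentially smaller than required, a system that has a completely flat energy landscape, except with exponentially small probability, reproduces all $K$ moments exactly. No extrapolation rule, linear or not, can distinguish it from DREM.

Several tools are borrowed. The duality between moments and polynomials is classical [12]. It has been used in a similar way for $K$-wise independent variables [13] and for entropy estimation [14]. Square-root thresholds from Chebyshev polynomials appear in [15], and interpolation at the perfect squares in [16]. The sufficiency proof is a form of the truncated second moment method [17]. The main new step is Lemma 2, an inequality for polynomials of exponentially large degree under the law of $Z$.

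Section 2 defines the problem and states the results. Section 3 derives bounds from $K$ moments, and Section 4 shows that they are attained. Section 5 relates them to replica symmetry breaking, and Section 6 summarizes. The appendices treat the grand canonical model and data taken at many temperatures.

## 2. Replica method with finitely many replicas in DREM

### 2.1 The model

Fix $\alpha>1$ and $\beta>0$, and let $M/N\to\alpha$. Each of $2^N$ states independently takes the energy $i-M/2$ with probability $2^{-M}\binom Mi$, for $0\le i\le M$. Let $n_i$ be the occupation number of level $i$ and put $\omega=e^{-\beta}$. We remove a constant factor from $Z$ and work with

$$W=\omega^{M/2}Z=\sum_{i=0}^M n_i\omega^i .$$

We say that a positive sequence has *exponent* $\theta$ if it equals $e^{N\theta+o(N)}$. The letters $c,C$ denote positive constants that depend only on the fixed parameters and may change from line to line. We write $A\simeq B$ for $A/B=1+O(e^{-cN})$. Throughout, $N$ is large.

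Let $H(x)=-x\log x-(1-x)\log(1-x)$. Uniformly in $i$,

$$\gamma_i\equiv\langle n_i\rangle=e^{Ns(i/M)+o(N)},\qquad s(x)=(1-\alpha)\log2+\alpha H(x).$$

The strictly concave function $s(x)-n\alpha\beta x$ is largest at $x_n=1/(1+e^{n\beta})$, where it equals

$$\psi(n)=\log 2+\alpha\log\frac{1+\omega^n}{2}.$$

Let $x^*<1/2$ be the zero of $s$, and let $\beta_c$ be the value of $\beta$ at which $x_1=x^*$. The three solutions of RM in [5] are then $n\psi(1)$ (RS1), $\psi(n)$ (RS2) and $-n\alpha\beta x^*$ (1RSB). The typical exponent of $W$ is

$$f=\max_{x^*\le x\le 1}[s(x)-\alpha\beta x]=\begin{cases}\psi(1)&(\beta\le\beta_c),\\-\alpha\beta x^*&(\beta\ge\beta_c).\end{cases}$$

We need this fact in the following form. Put $m=\lfloor M/2\rfloor$, and let $G_\varepsilon$ be the event that

$$|N^{-1}\log W-f|\le\varepsilon,\qquad n_i=0\ \text{ for all } i\le(x^*-\varepsilon)M,\qquad n_m\ge\gamma_m/2 .$$

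For each $\varepsilon>0$,

$$P(G_\varepsilon)\ge1-e^{-cN}.\tag{2.1}$$

To see this, take a small $\varepsilon'>0$. Outside an exponentially unlikely event, Markov's inequality gives $n_i\le e^{\varepsilon'N}\gamma_i$ for all $i$, and Chebyshev's inequality gives $n_i\ge\gamma_i/2$ whenever $s(i/M)\ge\varepsilon'$. The first bound forces $n_i=0$ when $s(i/M)<-2\varepsilon'$. Together these imply $G_\varepsilon$.

### 2.2 The problem and its solution

Let $S$ be the finite set of possible values of $W$. It lies in $[a,2^N]$, where $a=2^N\omega^M$ has exponent

$$f_0=\log2-\alpha\beta<f .$$

The flat landscapes give the points $2^N\omega^i\in S$, so every exponent in $[f_0,\log 2]$ occurs in $S$.

Let $\mathcal M_K$ be the set of probability measures $\nu$ on $S$ such that

$$\int w^k\,d\nu=\langle W^k\rangle\qquad(k=1,\ldots,K).$$

These are precisely the laws of $W$ in disordered systems that share with DREM their states, their allowed energies and their first $K$ moments. To realize a given $\nu$, draw $w$ from $\nu$ and then sample DREM conditioned on $W=w$.

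The answer involves the restricted maxima

$$g_k(y)=\max_{y\le x\le1}[s(x)-k\alpha\beta x],\qquad r_n(y)=\max_{0\le x\le y}[s(x)-n\alpha\beta x],$$

and the difference $\Delta(y)=g_2(y)-2g_1(y)$. The function $\Delta$ is constant on $[0,x_2]$, strictly decreasing on $[x_2,1/2]$, and equal to $-s(y)$ on $[x_1,1/2]$. Its initial value

$$\Delta(0)=\alpha\log\left(1+\tanh^2\frac\beta2\right)-\log2$$

increases with $\beta$ and vanishes at a unique point $\beta_2$. At $\beta_c$ we have $\Delta(0)>\Delta(x_1)=0$, so $\beta_2<\beta_c$.

For $\beta>\beta_2$, let $y_*$ be the unique zero of $\Delta$ in $(x_2,1/2)$. If $\beta\ge\beta_c$, then $y_*=x^*$. If $\beta_2<\beta<\beta_c$, then $y_*$ is the root in $(x_2,x_1)$ of $s(y)-2\alpha\beta y=2\psi(1)$. Define

$$\boxed{\ \kappa_*=\min\left\{\alpha\beta y_*,\ \frac{\alpha\beta y_*+\log2}{2}\right\}.\ }\tag{2.2}$$

From now on $K=K_N\ge2$ satisfies $N^{-1}\log K\to\kappa\in[0,\infty)$, and

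$$y=\frac{\max\{\kappa,\ 2\kappa-\log2\}}{\alpha\beta}.\tag{2.3}$$

Thus $\kappa<\kappa_*$ is equivalent to $y<y_*$. When written without an argument, $g_k$, $r_n$ and $\Delta$ are evaluated at this $y$.

**Theorem 1.**

**(A)** *Suppose that $\beta<\beta_2$, or that $\beta>\beta_2$ and $\kappa>\kappa_*$. Fix $0<n<1$. Uniformly in $\nu\in\mathcal M_K$,*

$$\int\log w\,d\nu=\langle\log W\rangle+O(e^{-cN}),\qquad \int w^n\,d\nu\simeq\langle W^n\rangle .$$

**(B)** *Suppose that $\beta>\beta_2$ and $\kappa<\kappa_*$. Then $f_0<f\le g_1$, and*

$$\min_{\nu\in\mathcal M_K}\frac1N\int\log w\,d\nu\to f_0,\qquad \max_{\nu\in\mathcal M_K}\frac1N\int\log w\,d\nu\to g_1 .$$

*Moreover, for every sequence $w_0\in S$ with $\limsup N^{-1}\log w_0<g_1$, there is $\nu\in\mathcal M_K$ with $\nu(\{w_0\})\ge1-e^{-cN}$.*

**Theorem 2.** *Suppose that $\beta>\beta_2$ and $\kappa<\kappa_*$. For $0<n<1$ put $b_n=g_1-(1-n)(g_2-g_1)$. Then*

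$$\max_{\nu\in\mathcal M_K}\frac1N\log\int w^n\,d\nu\to\Phi^+(n)\equiv\max\{r_n,\ ng_1\},$$

$$\min_{\nu\in\mathcal M_K}\frac1N\log\int w^n\,d\nu\to\Phi^-(n)\equiv\max\{r_n,\ b_n,\ nf_0\}.$$

The uncertainty in $\langle\log Z\rangle$ therefore drops from order $N$ to exponentially small as $\kappa$ crosses $\kappa_*$. Since $y_*>x_2$, the threshold does not tend to zero as $\beta\downarrow\beta_2$. For $\alpha=2$ it jumps to about $0.137$ at $\beta_2\approx1.529$, and it is about $0.460$ at $\beta_c\approx2.090$.

One chain of inequalities will be used repeatedly. Let $y<y_*$ and $\xi=\max\{y,x_2\}$. Then $g_2=s(\xi)-2\alpha\beta\xi$ and $g_1\ge s(\xi)-\alpha\beta\xi$. Hence $0<\Delta\le-s(\xi)$, so that $y\le\xi<x^*$, and

$$f\le g_1<g_2-g_1\le-\alpha\beta\xi\le-\alpha\beta y.\tag{2.4}$$

Here $g_1=f$ if $\beta\le\beta_c$, and $g_1>f$ if $\beta>\beta_c$. For $\beta_2<\beta<\beta_c$, subtracting $f>s(y_*)-\alpha\beta y_*$ from $2f=s(y_*)-2\alpha\beta y_*$ also gives

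$$f<-\alpha\beta y_* .\tag{2.5}$$

## 3. Direct bounds from the integer moments

### 3.1 General formula

The exact expressions of [5, 7] integrate $\langle e^{-\rho W}\rangle$ over all $\rho$. We first show that $K$ replicas supply this integrand up to a cutoff. Put

$$R=\min\{8K,2^N\},\qquad\lambda=\frac{K^2}{N^4R}.$$

The exponent of $\lambda$ is $\alpha\beta y$.

**Lemma 1.** *Let $\beta>\beta_2$ and $\kappa>0$. For $\nu\in\mathcal M_K$, $0\le\rho\le\lambda$ and $k=0,1,2$,*

$$\left|\int w^ke^{-\rho w}d\nu-\langle W^ke^{-\rho W}\rangle\right|\le e^{-N^2/2}.$$

*Proof.* Let $F(w)=w^ke^{-\rho w}$ and $\sigma=N^2/K\le1$. Substitute $w=R(1-\cos\theta)/2$. On the strip $|\mathrm{Im}\,\theta|\le\sigma$ we have $|w|\le2R$ and $\mathrm{Re}\,w\ge-R\sigma^2/2$. Since $\lambda R\sigma^2=1$, it follows that $|F|\le7R^2$ there. Shifting the contour in the Fourier coefficients gives a Chebyshev expansion on $[0,R]$,

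$$F(w)=\sum_{l\ge0}c_lT_l(1-2w/R),\qquad|c_l|\le14R^2e^{-l\sigma}.$$

Let $F_K$ be the sum over $l\le K$. On $[0,R]$ we have $|F-F_K|\le14R^2e^{-N^2}/\sigma=e^{-N^2+O(N)}$.

If $R=2^N$, this covers all of $S$. Otherwise $R=8K$. For $w>R$, the bound $|T_l(1-2w/R)|\le(4w/R)^l$ then gives $|F-F_K|\le e^{O(N)}(w/2K)^K$.

Since $\psi(1)>\psi(2)>2\psi(1)$, we have $\psi(1)<0$ and $\langle W\rangle\le1$. Independence and the inequality $e^u\le1+2u$ on $[0,1]$ give $\langle e^W\rangle\le e^2$. Therefore

$$\int(w/2K)^Kd\nu=\frac{\langle W^K\rangle}{(2K)^K}\le\frac{e^2K!}{(2K)^K}\le e^22^{-K}.$$

In both cases $\int|F-F_K|\,d\nu\le e^{-N^2+O(N)}$ for every $\nu\in\mathcal M_K$, including the law of $W$. The integral of $F_K$ is the same for all these measures. ∎

The quantities $\mathcal L_k(\rho)=\langle W^ke^{-\rho W}\rangle$ can be computed exactly. With $\chi_k=\sum_i\gamma_i\omega^{ik}e^{-\rho\omega^i}$ and $q=2^{-N}\chi_0\le1$,

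$$\mathcal L_0=q^{2^N},\qquad\mathcal L_1=\chi_1q^{2^N-1},\qquad\mathcal L_2=\chi_2q^{2^N-1}+(1-2^{-N})\chi_1^2q^{2^N-2}.\tag{3.1}$$

Suppose that $\rho\le\lambda$ has exponent $\alpha\beta y'$, where $0<\alpha\beta y'<-f$. Then $\mathcal L_0\simeq1$ by (2.1). By Lemma 1, the integrals $\mu_k=\int w^ke^{-\rho w}d\nu$ satisfy

$$\mu_0\simeq1,\qquad\mu_1\simeq\chi_1,\qquad\mu_2\simeq\chi_2+\chi_1^2,\qquad\chi_k=e^{Ng_k(y')+o(N)}.\tag{3.2}$$

The same relations hold with $\rho=0$ and $y'=0$ for every $\beta$ and every $K\ge2$, directly from the definition of $\mathcal M_K$.

For the moment of order $0<n<1$ we use the truncated integral

$$Q(w)=\frac1{\Gamma(1-n)}\int_0^\lambda we^{-\rho w}\rho^{-n}d\rho .$$

The integral over $[0,\infty)$ gives $w^n$. Shifting $\rho$ by $\lambda$ in the omitted part yields

$$0\le w^n-Q(w)\le w^ne^{-\lambda w}\le\lambda^{-n}.\tag{3.3}$$

Also, $Q(w)$ lies between two constant multiples of $\min\{w^n,\lambda^{1-n}w\}$. Under the assumptions of Lemma 1,

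$$\int Q\,d\nu=\langle Q(W)\rangle+O(e^{-N^2/3}).\tag{3.4}$$

### 3.2 Thermodynamic limit

**(A) Enough replicas.** We prove Theorem 1(A) in two cases.

*(i) $\beta<\beta_c$.* If $\beta<\beta_2$, take $\rho=0$ and $y'=0$. Otherwise use (2.5) to choose $y'\in(y_*,y)$ with $y'<x_1$ and $\alpha\beta y'<-f$, and take $\rho=e^{N\alpha\beta y'}$.

In both cases $\Delta(y')<0$, so (3.2) gives $\mu_2\simeq\mu_1^2$. Because $y'<x_1$, the cutoff does not affect the levels that dominate $\langle W\rangle$, and $\mu_1\simeq\langle W\rangle$. Now

$$\int(w/\mu_1-1)^2e^{-\rho w}d\nu=\mu_2/\mu_1^2-2+\mu_0=O(e^{-cN}),$$

and the measure $(1-e^{-\rho w})\,d\nu$ has mass $O(e^{-cN})$. By Chebyshev's inequality, $w\simeq\langle W\rangle$ outside a set of exponentially small $\nu$-measure.

Since $|\log w|=O(N)$ on $S$, we obtain $\int\log w\,d\nu=\log\langle W\rangle+O(e^{-cN})$. We also obtain $\int w^nd\nu\simeq\langle W\rangle^n$, where the upper bound is Jensen's inequality. Both relations hold in particular for the law of $W$, and the claim follows.

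*(ii) $\beta\ge\beta_c$.* Now $\lambda\ge e^{N(-f+c)}$, so $\mathcal L_0(\lambda)\le e^{-cN}$ by (2.1). Frullani's formula gives

$$\int\log w\,d\nu-\langle\log W\rangle=\int_0^\infty\left[\mathcal L_0(\rho)-\int e^{-\rho w}d\nu\right]\frac{d\rho}\rho .$$

For $\rho\le\lambda$, the bracket has modulus at most $\rho e^{-N^2/2}$, by integrating Lemma 1 with $k=1$. For $\rho\ge\lambda$, each of its two terms is at most $e^{-cN}e^{-(\rho-\lambda)a}$. Since $\int_\lambda^\infty e^{-(\rho-\lambda)a}\rho^{-1}d\rho=O(N)$, the first claim follows.

The second follows from (3.3) and (3.4), because $\langle W^n\rangle\ge e^{Nnf+o(N)}$ is exponentially larger than $\lambda^{-n}$. ∎

**(B) Too few replicas.** Let $\beta>\beta_2$ and $\kappa<\kappa_*$. We show that, uniformly in $\nu\in\mathcal M_K$,

$$f_0-o(1)\le\frac1N\int\log w\,d\nu\le g_1+o(1),\tag{3.5}$$

$$\Phi^-(n)-o(1)\le\frac1N\log\int w^nd\nu\le\Phi^+(n)+o(1).\tag{3.6}$$

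Take $\rho=\lambda$ if $\kappa>0$, and $\rho=0$ if $\kappa=0$. By (2.4), the relations (3.2) hold with $y'=y$. Since $\Delta>0$, the exponents of $\mu_1$ and $\mu_2$ are $g_1$ and $g_2$.

The lower bounds $f_0$ and $nf_0$ come from $w\ge a$. The upper bound in (3.5) follows from

$$\nu(w>e^{\varepsilon N}\mu_1)\le1-\mu_0+e^{-\varepsilon N}.$$

Hölder's inequality gives $\int w^nd\nu\ge\mu_1^{2-n}\mu_2^{n-1}$, which is the lower bound $b_n$.

If $\kappa=0$, then $r_n=s(0)\le g_1\le b_n$, and Jensen's inequality gives the upper bound $ng_1$. This proves (3.6) in that case.

If $\kappa>0$, then (3.1) gives $\mathcal L_1(\rho)\simeq\chi_1(\rho)$ uniformly for $\rho\le\lambda$. Hence

$$\langle Q(W)\rangle\simeq\sum_i\gamma_iQ(\omega^i),$$

which has exponent $\max\{r_n,\ g_1+(1-n)\alpha\beta y\}$. The second entry is at most $ng_1$ by (2.4). By (3.3) and Hölder's inequality,

$$\int Q\,d\nu\le\int w^nd\nu\le\int Q\,d\nu+\mu_1^n .$$

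Together with (3.4), this proves (3.6).

## 4. Systems that attain the bounds

### 4.1 General inequality

Since $S$ is finite, linear programming duality gives, for any function $\varphi$ on $S$,

$$\min_{\nu\in\mathcal M_K}\int\varphi\,d\nu=\max\{\langle p(W)\rangle:\ \deg p\le K,\ p\le\varphi\text{ on }S\}.\tag{4.1}$$

We must therefore control all polynomials of degree $K$. For $x<x^*$, DREM has a state of Boltzmann weight about $e^{-N\alpha\beta x}$ with probability about $e^{Ns(x)}$. The next lemma says that, on scales between the typical value of $W$ and $1/\lambda$, a polynomial can exceed its mean modulus only by the inverse of this probability.

**Lemma 2.** *Fix $x$ with $y<x$ and $\alpha\beta x<-f$, and put $t=e^{-N\alpha\beta x}$. Uniformly over polynomials $p$ of degree at most $K$,*

$$\max_{\zeta\in\mathbb C,\ |\zeta|\le t}|p(\zeta)|\le e^{-Ns(x)+o(N)}D,\qquad D\equiv\langle|p(W)|\rangle .$$

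*Proof.* Since $f\ge-\alpha\beta x^*$, we have $0<x<x^*<1/2$. Fix $\varepsilon>0$ with $x<x^*-2\varepsilon$ and $f+\varepsilon<-\alpha\beta x$, and write $G=G_\varepsilon$. Then $W\le t$ on $G$. Put

$$\Lambda(u)=\langle|p(W+u)|\,1_G\rangle .$$

We bound $\Lambda$ at suitable nodes and then interpolate.

*Step 1: moving states.* Moving one state from level $m$ to a level $i<m$ increases $W$ by $d_i=\omega^i-\omega^m$. It multiplies the multinomial probability of the occupation numbers by

$$\frac{\gamma_i}{\gamma_m}\,\frac{n_m}{n_i+1}.$$

This factor is at least $2^{-M-N}$ whenever $n_m\ge1$. On $G$, it is at least $\gamma_i/2$ if $i\le(x^*-\varepsilon)M$.

A fixed list of $\tau\le\gamma_m/2$ moves can be applied to every configuration in $G$, and it acts injectively. Consequently,

$$\Lambda(u)\le2^{(M+N)\tau}D\quad\text{if $u$ is a sum of $\tau\le\gamma_m/2$ terms $d_i$},\tag{4.2}$$

$$\Lambda(d_i)\le2D/\gamma_i\quad\text{if } i\le(x^*-\varepsilon)M.\tag{4.3}$$

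*Step 2: nodes near the squares.* We have $d_0\ge1/2$ and $e^\beta\le d_{i-1}/d_i\le1+e^\beta$. Let $4d_{m-1}\le h\le1$ and $j\ge1$. Expand $hj^2$ greedily in $d_0,d_1,\ldots$, stopping after the first $d_i$ that is at most $h/4$.

The expansion uses $d_0$ at most $2hj^2$ times. It uses each other $d_i$ at most $1+e^\beta$ times, and only if $ch\le d_i\le hj^2$. We obtain a number $u_j(h)$, a sum of $\tau_j$ terms $d_i$, with

$$h(j^2-\tfrac14)\le u_j(h)\le hj^2,\qquad\tau_j\le2hj^2+C\log(2j).\tag{4.4}$$

Let $|z|\le h$ and $l\ne j$. Then

$$|z-u_l|\le hl^2(1+l^{-2}),\qquad|u_j-u_l|\ge h|l^2-j^2|\left(1-\frac1{4(l-j)^2}\right).$$

The infinite products of the correction factors converge. For $1\le j\le L$ we therefore have

$$\prod_{\substack{1\le l\le L\\ l\ne j}}\left|\frac{z-u_l}{u_j-u_l}\right|\le C\prod_{\substack{1\le l\le L\\ l\ne j}}\frac{l^2}{|l^2-j^2|}=\frac{2C\,(L!)^2}{(L-j)!\,(L+j)!}\le2Ce^{-j^2/(2L)}.\tag{4.5}$$

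The last step uses the fact that the ratio of factorials equals $\prod_{l=1}^j\bigl(1-\frac j{L+l}\bigr)$.

*Step 3: interpolation on three scales.* Put

$$J=\lceil\sqrt N\rceil,\qquad h_2=e^{-N\alpha\beta(x+y)/2},\qquad h_3=N^{-2}\min\{K^{-1},\,2^NK^{-2}\}.$$

The exponent of $h_3$ is $-\alpha\beta y$. Step 2 applies to both $h_2$ and $h_3$, because $d_{m-1}$ has exponent $-\alpha\beta/2$. We use three groups of nodes:

- $U_1$ consists of the $J$ smallest $d_i$ that are at least $2t$. Their indices are $xM+o(N)$.
- $U_2=\{u_j(h_2):1\le j\le N^2\}$.
- $U_3=\{u_j(h_3):1\le j\le K\}$.

There are more than $K$ nodes, so Lagrange's formula is exact:

$$p(W+z)=\sum_u\ell_u(z)\,p(W+u),\qquad\ell_u(z)=\prod_{v\ne u}\frac{z-v}{u-v}.$$

For $|\zeta|\le t$, put $z=\zeta-W$ and average over $G$. This gives

$$P(G)\,|p(\zeta)|\le\sum_u\Lambda(u)\max_{|z|\le2t}|\ell_u(z)|.\tag{4.6}$$

Let $\delta=\alpha\beta(x-y)/3$. The ratio of a node to any node of a later group is at most $e^{-\delta N}/4$, and every node is at least $|z|$. In $\ell_u(z)$, each node $v$ of an earlier group therefore contributes a factor of modulus at most $4v/u\le e^{-\delta N}$. Each node of a later group contributes at most $1+4u/v$. The product of these last factors is bounded, since the nodes of $U_2$ and $U_3$ grow like $j^2$.

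We now estimate the three parts of (4.6).

Within $U_1$, each factor is at most $2/(1-\omega)$, so $|\ell_u|\le e^{O(\sqrt N)}$. By (4.3), this group contributes at most $e^{-Ns(x)+o(N)}D$.

In $U_2$, we have $\tau_j=O(\log N)$. By (4.2) and (4.5), this group contributes at most

$$CN^2e^{-\delta NJ}e^{CN\log N}D=o(1)D .$$

In $U_3$, we have $\tau_j\le2^{N+1}/N^2+CN\le\gamma_m/2$, because $\gamma_m\ge2^N/(M+1)$. Thus (4.2) applies. We also have $\tau_j\le2j^2/(N^2K)+CN$. This group therefore contributes at most

$$Ce^{-\delta N^3}\sum_{j=1}^K\exp\left(-\frac{j^2}{2K}+\frac{Cj^2}{NK}+CN^2\right)D=o(1)D .$$

Since $s(x)<0$ and $P(G)\to1$, the lemma follows. ∎

The two entries in $h_3$ explain the two branches of (2.2). The first keeps the probability cost of the moves below the Gaussian decay in (4.5). The second ensures that there are enough states to move.

### 4.2 Thermodynamic limit

Assume that $\beta>\beta_2$ and $\kappa<\kappa_*$. By (2.4), Lemma 2 applies to every $x$ slightly larger than $\xi$. Apply Cauchy's estimate on $|\zeta|\le t/2$ and let $x\downarrow\xi$. For each fixed $\theta<g_2-g_1$ this gives

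$$\max_{0\le w\le e^{N\theta}}|p''(w)|\le e^{-Ng_2+o(N)}D.\tag{4.7}$$

If $\beta>\beta_c$, we may also let $x$ decrease to $\xi_1=\max\{y,x_1\}<x^*$. Since $g_1=s(\xi_1)-\alpha\beta\xi_1<-\alpha\beta\xi_1$, we obtain

$$\max_{0\le w\le e^{Ng_1}}|p'(w)|\le e^{-Ng_1+o(N)}D.\tag{4.8}$$

Let $0\le w_0\le w\le w_1$ with $w_0<w_1$, where $w_1$ has exponent less than $g_2-g_1$. Put $\eta=(w-w_0)/(w_1-w_0)$, so that $\eta\le w/w_1$. By (4.7), the error of linear interpolation satisfies

$$|p(w)-(1-\eta)p(w_0)-\eta p(w_1)|\le ww_1e^{-Ng_2+o(N)}D.\tag{4.9}$$

*Proof of Theorem 1(B).* Apply (4.1) with $\varphi=-1_{\{w_0\}}$. The largest possible value of $\nu(\{w_0\})$ is then the minimum of $\langle p(W)\rangle$ over polynomials of degree at most $K$ with $p\ge0$ on $S$ and $p(w_0)\ge1$. For such a polynomial $\langle p(W)\rangle=D$. We claim that, for small $\varepsilon$,

$$p(W)\ge1-(1+D)e^{-cN}\quad\text{on }G_\varepsilon.\tag{4.10}$$

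*(i) $\beta>\beta_c$.* Here $f<g_1$. For small $\varepsilon$, both $w_0$ and $W$ are at most $e^{N(g_1-\varepsilon)}$ on $G_\varepsilon$. The claim follows from (4.8).

*(ii) $\beta\le\beta_c$.* Here $f=g_1$. Choose $w_1\in S$ with exponent $g_1+\Delta/2<g_2-g_1$. For small $\varepsilon<\Delta/2$, we have $w_0<W<w_1$ on $G_\varepsilon$. On this event, both $W/w_1$ and $Ww_1e^{-Ng_2}$ are at most $e^{-N(\Delta/2-\varepsilon)+o(N)}$. The claim follows from (4.9) and $p(w_1)\ge0$.

Averaging (4.10) and using $p\ge0$ on $S$, we get $D\ge P(G_\varepsilon)-(1+D)e^{-cN}$. Hence $D\ge1-e^{-cN}$ with a smaller $c$. This proves the statement about $\nu(\{w_0\})$.

Taking $w_0=a$, and then $w_0$ with exponent arbitrarily close to $g_1$, shows that both bounds in (3.5) are attained in the limit. ∎

*Proof of Theorem 2.* Every $\nu$ satisfies the lower bound $r_n$ by (3.6). The measures of Theorem 1(B) give lower bounds on the maximum arbitrarily close to $ng_1$. With the upper bound in (3.6), this determines the maximum.

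For the minimum, use (4.1) with $\varphi(w)=w^n$. Let $p\le w^n$ on $S$. We may assume $\langle p(W)\rangle\ge0$. Writing $p_+=\max\{p,0\}$, we then have

$$\langle p(W)\rangle\le D\le2\langle p_+(W)\rangle.\tag{4.11}$$

Fix $0<\delta<\Delta$ and choose $w_1\in S$ with exponent $g_2-g_1-\delta$. Put $B(w)=\min\{w^n,w_1^{n-1}w\}$. For $W\le w_1$ use (4.9) with $w_0=a$, and for $W>w_1$ use $p(W)\le W^n$. This gives

$$p_+(W)\le a^n+B(W)+W1_{\{W\le w_1\}}\,w_1e^{-Ng_2+o(N)}D .$$

By (2.4), the event $W\le w_1$ requires all levels $i\le yM$ to be empty. Hence $\langle W1_{\{W\le w_1\}}\rangle\le e^{Ng_1+o(N)}$. The mean of the last term is thus at most $e^{-\delta N+o(N)}D$, and it can be absorbed in (4.11).

The function $B$ is concave and vanishes at zero, so it is subadditive. Therefore

$$\langle B(W)\rangle\le\sum_{i\le yM}\gamma_i\omega^{in}+w_1^{n-1}\sum_{i>yM}\gamma_i\omega^i\le e^{Nr_n+o(N)}+e^{N[b_n+(1-n)\delta]+o(N)}.$$

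It follows that $\langle p(W)\rangle\le e^{N[\Phi^-(n)+\delta]+o(N)}$ uniformly in $p$. Let $\delta\downarrow0$ and combine with (3.6). ∎

## 5. From RS1 to 1RSB: the largest continuation

Ogure and Kabashima [5] asked whether 1RSB descends from RS1, as the zero entropy argument suggests, or from RS2, which it touches at $n_c=\beta_c/\beta$. Their analysis in $n$ identified RS2. Theorem 2 connects all three solutions by varying the number of replicas.

Let $\beta>\beta_c$ and $\kappa<\kappa_*$. Since $(\psi(n)/n)'=-s(x_n)/n^2$, the ratio $\psi(n)/n$ increases strictly from $f$ to $\psi(1)$ on $[n_c,1]$. There is thus a unique $n(\kappa)\in(n_c,1]$ with

$$\psi(n(\kappa))=n(\kappa)\,g_1 .$$

**Corollary.** *Let $\beta>\beta_c$ and $\kappa<\kappa_*$. For $n(\kappa)\le n<1$ we have $\Phi^-(n)=\Phi^+(n)=\psi(n)$. For $0<n<n(\kappa)$ we have $\Phi^-(n)<\Phi^+(n)=ng_1$.*

*Proof.* Both $b_n$ and $nf_0$ are smaller than $ng_1$, so it suffices to compare $r_n$ with $ng_1$. If $x_n\le y$, then $n>n_c$ and $r_n=\psi(n)$. The comparison then follows from the monotonicity of $\psi(n)/n$.

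Suppose that $x_n>y$. For $y\le x<x^*$ we have $s(x)<0$, and hence

$$s(x)-n\alpha\beta x<n[s(x)-\alpha\beta x]\le ng_1 .$$

Taking $x=y$ gives $r_n<ng_1$. It remains to check that $n<n(\kappa)$. This is clear if $n\le n_c$, and otherwise it follows by taking $x=x_n$. ∎

The largest continuation allowed by the data thus follows a straight line from the origin to the point $n(\kappa)$ of the RS2 curve, and then follows RS2. While $y\le x_1$, this line is exactly RS1. With more replicas, its endpoint slides down RS2, and the data determine the growth rate of the moment precisely for $n(\kappa)\le n<1$. As $\kappa\uparrow\kappa_*$, the chord becomes the tangent at $n_c$, which is 1RSB. Once $\kappa>\kappa_*$, the whole remaining interval $0<n\le n_c$ is determined at once.

## 6. Summary

For DREM with $\alpha>1$, we have given a quantitative form of the uniqueness supplied by Carlson's theorem. At a single temperature, two replicas determine the free energy when $\beta<\beta_2$. When $\beta>\beta_2$, the number required has the exponent $\kappa_*$ of (2.2), even in the part of the paramagnetic phase where RS1 is correct. Below this threshold, Theorems 1 and 2 give the full range of answers consistent with the data.

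The borderline cases $\beta=\beta_2$ and $\kappa=\kappa_*$ are not treated. The lower bound concerns continuation in $n$ from the moments alone, and it does not apply to arguments that use further information. Appendix B gives an example of such information.

## Appendix A. The grand canonical model

In the grand canonical DREM of [4, 5], the $n_i$ are independent Poisson variables with means $\gamma_i$. Define $S$ and $\mathcal M_K$ accordingly, and replace (2.3) by $y=\kappa/(\alpha\beta)$. Since $W$ can vanish, we use convergence in probability.

**Proposition A.** *Let $\beta>\beta_2$. If $\kappa>\alpha\beta y_*$, then $N^{-1}\log w\to f$ in $\nu$-probability, uniformly in $\nu\in\mathcal M_K$. If $\kappa<\alpha\beta y_*$, the statement about $\nu(\{w_0\})$ in Theorem 1(B) holds.*

*Proof.* In $G_\varepsilon$, replace the condition on $n_m$ by $\sum_in_i\le2^{N+1}$. Then (2.1) still holds. So does Lemma 1, with $R=8K$, because again $\langle e^W\rangle\le e^{2\langle W\rangle}$.

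In place of (3.1) we have $\mathcal L_1=\chi_1\mathcal L_0$ and $\mathcal L_2=(\chi_2+\chi_1^2)\mathcal L_0$, so (3.2) is unchanged. For $\beta<\beta_c$, the first claim follows from the concentration argument of Section 3.2. For $\beta\ge\beta_c$, Lemma 1 shows that $\int e^{-\rho w}d\nu$ tends to $1$ at $\rho=e^{N(-f-\varepsilon)}$ and to $0$ at $\rho=e^{N(-f+\varepsilon)}$, for all small $\varepsilon$. This gives the same conclusion.

In Lemma 2, add states instead of moving them, so that $d_i=\omega^i$. An addition multiplies the probability by $\gamma_i/(n_i+1)$. Thus (4.3) holds, and (4.2) becomes $\Lambda(u)\le e^{CN\tau}D$ for $\tau\le e^{O(N)}$. The restriction $\tau\le\gamma_m/2$ disappears, so Step 3 works with $h_3=1/(N^2K)$.

Finally, let $S_0$ be the finite set of values of configurations with at most $e^{N^2}$ states. It contains every value used in Lemma 2 and in the proof of Theorem 1(B). Those arguments therefore hold with $D=\langle|p(W)|1_{\{W\in S_0\}}\rangle$. Apply finite duality to the restriction of the law of $W$ to $S_0$, and leave the law unchanged elsewhere. ∎

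When $\alpha\beta y_*>\log2$, the grand canonical model therefore needs exponentially more replicas than the canonical one, although their typical free energy densities agree.

## Appendix B. Two replicas at many temperatures

**Proposition B.** *Let $W'=\sum_in_i'\omega^i$ come from any disordered system with the states and allowed energies of DREM. Suppose that its first two moments equal those of DREM at $2M+1$ distinct temperatures. Then $N^{-1}\log W'\to f$ in probability at every $\beta>0$.*

*Proof.* The two moments are polynomials in $\omega$ of degree at most $2M$. Hence $\langle n_i'\rangle=\gamma_i$ and

$$\sum_{i+j=l}\langle n_i'n_j'\rangle=\sum_{i+j=l}\langle n_in_j\rangle\le\sum_{i+j=l}(\gamma_i\gamma_j+\delta_{ij}\gamma_i).$$

The upper bound on $W'$ follows from Markov's inequality, as in (2.1).

For $\beta<\beta_c$, let $V$ be the part of $W'$ with $|i-x_1M|\le N^{2/3}$. The weights $\gamma_i\omega^i$ are proportional to a binomial distribution with mean $x_1M$, so $\langle V\rangle/\langle W\rangle\to1$. Multiply the display by $\omega^l$ and sum over $|l-2x_1M|\le2N^{2/3}$. This gives

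$$\langle V^2\rangle\le\langle W\rangle^2\left(1+e^{-Ns(x_1)+o(N)}\right).$$

Since $s(x_1)>0$, we have $V/\langle W\rangle\to1$ in probability, which proves the lower bound.

In particular, for every $x\in(x^*,1/2)$, some level $xM+o(N)$ is occupied with probability tending to one. Letting $x\downarrow x^*$ gives the lower bound $-\alpha\beta x^*$ for $\beta\ge\beta_c$. ∎
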